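\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{exm}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\title{Learning Algorithmic Recommendations \\ When Compliance Depends on the Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How a person responds to an algorithmic recommendation depends on the rule that generates it. Intent-to-treat designs assume this dependence away. We study how much experimentation is needed when it is present. An algorithm distinguishes $n$ types of cases and sends one of a fixed number of messages to a human who takes a binary decision. Her private information and preferences are unknown, and only the bounded outcome of her decision is observed. We replace invariance across rules by three weaker assumptions: the response to a message depends on the rule only through what the message means, mixing two rules preserves the decisions on which they agree, and changing the rule creates no defiers. Under these assumptions, a three-stage experiment with $\tilde O(n^2\delta^{-4}\varepsilon^{-6})$ cases finds a randomized rule whose value is within $\varepsilon$ of the best value that survives perturbations of size $\delta$. The dependence on $n$ is optimal up to logarithms. None of the three assumptions can be dropped. In particular, once defiers are allowed, there are Bayesian decision-makers with their own preferences for whom some rule beats both the human and the algorithm by a constant margin, but finding such a rule takes $\exp(\Omega(n^{1/4}))$ cases.
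\end{abstract}

\section{Introduction}

A physician reads an alert differently when it is reserved for the sickest patients than when it fires for half the ward. A manager discounts a screening tool that endorses almost every applicant. In both examples, the effect of a recommendation on one case depends on which other cases receive it. A designer who changes the rule therefore also changes the behavior that was measured under the old rule.

This matters because useful recommendations have proven hard to design. In a meta-analysis by \citet{vaccaro}, assisted humans do worse on average than the better of the human and the algorithm alone. \citet{ms} propose treating recommendations as instruments and optimizing the decisions they induce. They show how to do so from a randomized experiment if responses are \emph{invariant} across rules. They also stress that responses generally do depend on the rule, describe the resulting problem as intractable without further assumptions, and call for adaptive experiments. It has remained unclear whether any feasible experiment can find a good rule. With $n$ types of cases and three messages there are $3^n$ deterministic rules, and each may elicit its own behavior.

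This article gives conditions under which about $n^2$ cases suffice, shows that this rate cannot be improved, and shows that each condition is needed. The central condition is monotonicity in the sense of \citet{ia}, with the rule itself as the instrument. Monotonicity is usually imposed to interpret an estimand. Here it separates a polynomial design problem from a superpolynomial one.

In Section~\ref{sec:model}, we set up the model. The decision-maker takes a binary decision using private information that may overlap arbitrarily with that of the algorithm. She need not share the designer's objective, and counterfactual outcomes are never observed. Since her behavior may be discontinuous, our benchmark is the best value that survives a small perturbation of the rule.

Section~\ref{sec:takeup} replaces invariance by three of its consequences, which we call meaning, betweenness, and monotonicity. The first two hold for every Bayesian with a fixed tie-breaking decision. Together, the three make the take-up rate of a message a sufficient statistic for its effect on outcomes. Take-up remains an unknown, nonlinear function on an $n$-dimensional space.

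Section~\ref{sec:design} contains the main result. Under the three assumptions, one three-stage experiment evaluates a close neighbor of \emph{every} rule. For fixed accuracy and a fixed number of messages, it uses $\tilde O(n)$ arms and $\tilde O(n^2)$ cases, where $\tilde O$ hides logarithmic factors. It needs no smoothness of behavior and no lower bound on the frequency of a type. The best rule is then found by linear programming.

Finally, Section~\ref{sec:limits} proves lower bounds that hold for all adaptive experiments. They use decision-makers whose objectives differ from the designer's. Table~\ref{tab:summary} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Assumptions on responses & Worst-case number of cases \\
\midrule
Invariance & $O(n)$ \\
Meaning, betweenness, and monotonicity & $\tilde\Theta(n^2)$ \\
Meaning and betweenness only & $\exp(\Omega(n^{1/4}))$ \\
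Monotonicity and only one of the other two & $\exp(\Omega(n))$ \\
\bottomrule
\end{tabular}
\caption{Cases needed to come within $\varepsilon$ of the $\delta$-robust optimum, with $n$ types, three messages, and small constants $\varepsilon,\delta$. The first row is standard.}
\label{tab:summary}
\end{table}

Our work belongs to a literature that designs assistance around measured human responses. Besides \citet{ms}, the closest contribution is \citet{amw}. They take the posterior conveyed by the algorithm as a sufficient statistic for human accuracy. Their statistic is a known function of the rule, while ours has to be learned, and neither set of assumptions contains the other. \citet{zhou} and \citet{dellapenna} optimize recommendations under noncompliance with a response that does not vary with the rule. \citet{ngo} use recommendations to build up compliance over time.

We also relate to learning in Bayesian persuasion \citep{kg}. \citet{ftx} and \citet{bacchiocchi} learn about a single receiver type that has no private signal, and we follow the latter in representing a message by its likelihood vector. \citet{vt} allow a private signal with finitely many values when the prior and the utilities are known. They do not need monotonicity. Their regret bound translates into a number of rounds that grows at least like $n^8$ and like the cube of the number of signal values. Our bound does not depend on the richness of private information, covers unknown preferences and outcomes, and is tight in $n$. \citet{kcw} study persuasion with a one-dimensional nonlinear response when the primitives are known.

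Our analysis borrows several ideas. The sufficiency of take-up under monotonicity is the logic of \citet{vytlacil} and \citet{hv}. Betweenness is adapted from choice under risk \citep{dekel}. The upper bound uses the plank theorem of \citet{ball}. The lower bound with defiers combines a classical example of \citet{stieltjes} with the technique of hiding a direction by matching moments \citep{dks}.

\section{A Causal Model of Rule-Dependent Responses}
\label{sec:model}

We use the potential-decisions model of \citet{ms} and allow rules to randomize.

\subsection{Rules and Potential Decisions}

A case consists of a type $X\in\{1,\dots,n\}$ seen by the algorithm, private information $U$ seen by the decision-maker, and potential outcomes $Y(0),Y(1)\in[0,1]$. Their joint distribution is unknown and unrestricted. Types may be the cells of any partition of a richer feature space, and $U$ includes any noise in the decision.

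There are $k\ge2$ messages. The leading example is $\{0,\varnothing,1\}$, where $\varnothing$ withholds a recommendation. A \emph{rule} $f=(f_r)_r$ consists of vectors $f_r\in[0,1]^n$ with $\sum_r f_r=\Ind$. It sends the message $R=r$ with probability $f_r(X)$, independently of everything else. We write $\F$ for the set of all rules and $\|f-g\|=\max_{r,x}|f_r(x)-g_r(x)|$.

The potential decision $D_f(r)\in\{0,1\}$ is a function of $U$. It is the decision taken when rule $f$ is in place and sends message $r$. The value of a rule is
\[
V(f)=\E[Y(D_f(R))].
\]
The unassisted human corresponds to the rule that always sends $\varnothing$. Automation has value $\E[\max_d\E[Y(d)\mid X]]$. A rule achieves \emph{complementarity} if it outperforms both.

\subsection{Experiments and the Benchmark}

An \emph{experiment} treats $N$ independent cases in sequence. Before each case arrives, it chooses a rule, possibly at random and based on earlier observations. The decision-maker responds to the rule in place. The designer observes $X$, $R$, the decision $D$, and the realized outcome $Y=Y(D)$, and eventually outputs a rule $\hat f$.

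We also let the designer log a group label $G\in\{1,\dots,m\}$ after each decision. The label is a function of $U$ and cannot be used by the rule. If nothing is logged, $m=1$.

For $\delta\in(0,1)$, our benchmark is the \emph{$\delta$-robust optimum}
\[
V^*_\delta=\sup_{f\in\F}\ \inf_{g\in\F:\ \|g-f\|\le\delta}V(g).
\]
Under invariance, $V$ is linear. For a Bayesian with correct beliefs who shares the designer's objective, $V(f)=\sum_r\sup_{d(\cdot)}\E[f_r(X)Y(d(U))]$. In both cases $V$ is $k$-Lipschitz, so $V^*_\delta\ge\sup_fV(f)-k\delta$. In general, the tolerance $\delta$ discounts values that rest on a knife edge.

\begin{exm}[Hiring]
Applicants are of two equally likely types, and a firm would like to hire all of them, so $Y(d)=d$. Its manager hires only if the applicant is of type 1 with probability at least $2/3$. Suppose the algorithm endorses every type-1 applicant and a share $p$ of type-2 applicants. For $p=1/3$, exactly the endorsed applicants are hired. Endorsement is thus the best-performing message for both types. Yet if the firm endorses everyone, nobody is hired. The optimum has $p=1/2$ and value $3/4$, and a slightly smaller $p$ shows that $V^*_\delta=3/4-O(\delta)$.
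\end{exm}

\section{Making Sense of Rule Dependence with Take-Up Rates}
\label{sec:takeup}

Invariance states that $D_f(r)=D_g(r)$ for all rules $f,g$. We keep three of its implications and show that they reduce the effect of the rule to one number for each message and group.

\subsection{Three Assumptions on Responses}

Each assumption applies to all messages $r$ and all rules $f,g$ with $f_r,g_r\neq0$. Relations between decisions hold almost surely.

\begin{asm}[Meaning]
\label{asm:meaning}
If $f_r$ is proportional to $g_r$, then $D_f(r)=D_g(r)$.
\end{asm}

\noindent Proportionality says that the message conveys the same information about $X$ under both rules. The wording $r$ may still matter in itself.

\begin{asm}[Betweenness]
\label{asm:between}
For $\lambda\in(0,1)$, $D_{\lambda f+(1-\lambda)g}(r)=D_f(r)$ on the event $D_f(r)=D_g(r)$.
\end{asm}

\noindent Both assumptions hold whenever
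\begin{equation}
\label{eq:bayes}
D_f(r)=\Ind\bigl[\langle v_r(U),f_r\rangle\ge0\bigr]
\end{equation}
for some vectors $v_r(U)\in\R^n$. This covers a Bayesian with any prior and any preferences. For her, entry $x$ is the subjective probability of type $x$ times the subjective gain from treating it. It also covers random thresholds on the posterior, such as logit choice and probability matching.

\begin{asm}[Monotonicity across rules]
\label{asm:mon}
For each group $j$, either $D_f(r)\le D_g(r)$ on $\{G=j\}$ or $D_f(r)\ge D_g(r)$ on $\{G=j\}$.
\end{asm}

\noindent The direction is unknown to the designer and may depend on $f,g,r$, and $j$. \citet{ms} instead assume monotonicity within a rule, $D_f(0)\le D_f(\varnothing)\le D_f(1)$. If wording is irrelevant, ours is their assumption imposed on every rule, up to the names of the messages.

\begin{prop}[Monotonicity within and across rules]
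\label{prop:within}
Let $k\ge3$ and $m=1$. Suppose that $D_f(r)=D_g(r')$ whenever $f_r$ is proportional to $g_{r'}$. Then Assumption~\ref{asm:mon} holds if and only if the messages used by each rule can be ordered so that the potential decisions are nondecreasing.
\end{prop}

\begin{exm}[Hiring with private information]
In the experiment of \citet{ms}, the algorithm sees an applicant's personality type and the subject sees the role applied for. Let $G$ be the role. Suppose a subject hires when the share of good applicants, given role and message, exceeds a random threshold. The threshold may depend on the role and on the wording of the message. Then Assumptions~\ref{asm:meaning}--\ref{asm:mon} hold, while invariance typically fails.
\end{exm}

\subsection{Take-Up as a Sufficient Statistic}

Under Assumption~\ref{asm:meaning}, we can write $D_r(a)$ for the response to message $r$ when $f_r$ is proportional to $a\in\R^n_+\setminus\{0\}$. We call a pair $c=(r,j)$ of a message and a group a \emph{channel}. Its take-up rate and its outcome vector are
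\[
t_c(a)=\P(D_r(a)=1,\,G=j),
\qquad
W_c(a)=\bigl(\E\bigl[Y(D_r(a))\,\Ind[X=x,G=j]\bigr]\bigr)_{x=1}^n .
\]
We call a function $t:\R^n_+\setminus\{0\}\to\R$ an \emph{index} if $t(\lambda a)=t(a)$ for $\lambda>0$ and
\[
\min\{t(a),t(b)\}\le t(a+b)\le\max\{t(a),t(b)\}.
\]

\begin{prop}[Sufficiency of take-up]
\label{prop:suff}
Under Assumptions~\ref{asm:meaning}--\ref{asm:mon}, each $t_c$ is an index,
\[
\|W_c(a)-W_c(b)\|_1\le|t_c(a)-t_c(b)|,
\qquad\text{and}\qquad
V(f)=\sum_{c=(r,j):\,f_r\ne0}\langle f_r,W_c(f_r)\rangle .
\]
\end{prop}

\noindent Intent-to-treat comparisons therefore carry over between rules with equal take-up rates. It remains to predict take-up for the exponentially many rules that are never tried.

\section{Designing Recommendations from Experiments}
\label{sec:design}

The level sets of an index are separated by hyperplanes, but these hyperplanes may rotate arbitrarily fast as the level changes. Noisy measurements thus mix up information about different hyperplanes. To get by with $n^2$ cases, we must use only about $n$ arms and keep their errors from adding up. This section shows how.

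\subsection{Certifying Untested Messages}

Suppose we have estimates $\hat t(q)$ of an index on a finite set $Q$ of vectors, and fix $\gamma>0$. Call $q\in Q$ \emph{high} at level $\ell$ if $\hat t(q)\ge\ell+\gamma$, and \emph{low} if $\hat t(q)<\ell-\gamma$. Let $C(\ell)$ be the set of all $a\in\R^n_+$ for which
\[
a+\text{(a nonnegative combination of low vectors)}
=\text{(a nonnegative combination of high vectors)}.
\]
If a message remains persuasive after being pooled with unpersuasive ones, it must be persuasive on its own. We collect such inferences in the polyhedral cone
\[
K(s;\hat t)=\sum_{\ell\in\gamma\mathbb Z\cap[s,1]}C(\ell).
\]

\begin{prop}[Certificates are correct]
\label{prop:sound}
If $t$ is an index with $|t-\hat t|\le\gamma$ on $Q$, then $t(a)\ge s$ for every nonzero $a\in K(s;\hat t)$.
\end{prop}

\subsection{A Three-Stage Experiment}

Fix $\varepsilon,\delta\in(0,1)$ and a failure probability $\zeta\in(0,1)$. Set
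\[
\omega=\frac1{\lceil14km/\varepsilon\rceil},\qquad
\rho=\frac{\delta\omega}{12k^2m},\qquad
I=1+\Bigl\lceil\frac{16}{\rho}\log\frac1\rho\Bigr\rceil,\qquad
\gamma=\frac{\omega}{4I+2}.
\]
None of these depends on $n$. Let $S=\{0,\omega,\dots,1-\omega\}$. Let the grid $\Sigma$ consist of $0$ and the numbers $\frac{\rho^2}{4n}(1+\rho/4)^i$, $i\ge0$, up to the first one that is at least $\rho^{-3}$. We write $e_x$ for a unit vector, $\Ind_H$ for the indicator vector of a set $H$, and $\bar a$ for the average entry of $a$.

To measure a response on all types, each type must receive the message occasionally. We therefore use the linear map
\[
Ta=\frac{a+(\delta/2)\,\bar a\,\Ind}{1+\delta/2}.
\]
Applied to each message, $T$ maps rules to rules and moves them by at most $\delta/2$.

To \emph{probe} a vector $q$ in channel $c=(r,j)$, deploy a rule with $f_r=Tq/\|q\|_\infty$ on fresh cases. Weight each case by $\Ind[R=r,G=j]/f_r(X)$. Let $\hat t_c(q)$ be the sample average of the weight times $D$, and $\hat W_c(q)$ the sample average of the weight times $Ye_X$. These estimate $t_c(Tq)$ and $W_c(Tq)$.

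\begin{alg}[Learning from certificates]
\label{alg:main}
Let $B=3n/\delta$ and $J=km\,(n+2(n+1)|\Sigma|/\omega+1/\omega)$. In each channel $c$, run the following stages.
\begin{enumerate}
\item \emph{Single types.} Probe $e_1,\dots,e_n$.
\item \emph{Types against pools.} For each $s\in S$ and each $\hat t\in\{\hat t_c,1-\hat t_c\}$, let
\begin{equation}
\label{eq:pools}
H=\{x:\hat t(e_x)\ge s-\gamma\},\qquad L=\{x:\hat t(e_x)<s-\omega+\gamma\}.
\end{equation}
If both sets are nonempty, probe every new vector among
\begin{equation}
\label{eq:probes}
e_x+\sigma\Ind_L,\qquad e_y+\sigma\Ind_H,\qquad \Ind_H+\sigma\Ind_L
\qquad(x\in H,\ y\in L,\ \sigma\in\Sigma).
\end{equation}
Let $Q_c$ be the set of vectors probed in these two stages. Each probe uses $\lceil16B\gamma^{-2}\log(2J/\zeta)\rceil$ cases.
\item \emph{Outcomes.} For each $s\in S$, take $q\in Q_c$ with $\hat t_c(q)$ closest to $s$. Probe it on $\lceil16B\omega^{-2}(n+\log(2J/\zeta))\rceil$ further cases, and record only $\hat W_{c,s}=\hat W_c(q)$.
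\end{enumerate}
Using $Q_c$, define $\mathcal K_c(s)=K(s-\omega;\hat t_c)\cap K(1-s-2\omega;1-\hat t_c)$. For $a\in\F$, call the rule $Ta$ \emph{certified} at levels $(s_c)\in S^{km}$ if $a_r\in\mathcal K_c(s_c)$ for every channel $c=(r,j)$. Its estimated value at these levels is $\sum_c\langle Ta_r,\hat W_{c,s_c}\rangle$. Output a certified rule $\hat f$ with the highest estimated value, or any rule if none is certified.
\end{alg}

The main step of the analysis is that these few probes certify every message whose take-up is stable under small perturbations. The required accuracy $\gamma$ does not shrink with $n$.

\begin{prop}[Certificates are complete]
\label{prop:complete}
Let $s\in S$, and let $t$ be an index with $|t-\hat t|\le\gamma$ on $Q$. Suppose $Q$ contains $e_1,\dots,e_n$ and, if both sets in \eqref{eq:pools} are nonempty, the vectors \eqref{eq:probes}. If $a\in[\rho,1]^n$ and $t(b)\ge s$ for all nonzero $b$ with $\|b-a\|_\infty\le\rho$, then $a\in K(s-\omega;\hat t)$.
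\end{prop}

\noindent The proof measures every type against the opposite pool. This reduces a statement about $n$ types to a comparison of the two pools. If that comparison is inconclusive at one level, the rate at which the pools offset each other grows by a fixed factor at the next. Since this rate is bounded, some level must be conclusive.

\begin{thm}[Learning without invariance]
\label{thm:upper}
Algorithm~\ref{alg:main} uses $\tilde O((km)^{O(1)}\,n\,\delta^{-1}\varepsilon^{-2})$ arms and
\[
\tilde O\bigl((km)^{O(1)}\,n^2\,\delta^{-4}\varepsilon^{-6}\bigr)
\]
cases. Under Assumptions~\ref{asm:meaning}--\ref{asm:mon}, the following hold together with probability at least $1-\zeta$.
\begin{enumerate}
\item[(i)] Every estimated value of a certified rule is within $\varepsilon/2$ of its true value.
\item[(ii)] Every rule is within distance $\delta$ of a certified rule.
\item[(iii)] $V(\hat f)\ge V^*_\delta-\varepsilon$.
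\end{enumerate}
The same is true if the assumptions hold only on a fixed event, determined by $U$, of probability at least $1-\gamma/2$.
\end{thm}

\noindent In particular, $\hat f$ achieves complementarity with probability at least $1-\zeta$ whenever $V^*_\delta$ exceeds both the unassisted and the automated value by more than $\varepsilon$. The share of cases that may violate the assumptions does not depend on $n$. For each choice of levels, the output step is a linear program of polynomial size. There are $\omega^{-km}$ such programs, which is $O(\varepsilon^{-3})$ with three messages and one group.

\section{Limits to Learning Recommendations}
\label{sec:limits}

We now show that neither the rate in $n$ nor the list of assumptions can be reduced. Throughout, the messages are $\{0,\varnothing,1\}$, $m=1$, and $\delta\le1/30$. The bounds hold even if the designer observes both potential outcomes.

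\subsection{The Cost of Rule Dependence}

Under invariance, one arm that sends each message with probability $1/3$ estimates the value of every rule to within $\varepsilon$ from $O(n/\varepsilon^2)$ cases (Lemma~\ref{lem:est} in the appendix). Rule dependence costs another factor of $n$.

\begin{thm}[Quadratically many cases are necessary]
\label{thm:quadratic}
There is a constant $c_0>0$ with the following property. Let $n\ge400$ and $\varepsilon\le1/32$. For every experiment with $N\le c_0n^2/\varepsilon^2$ cases, there is an environment with a Bayesian decision-maker satisfying Assumptions~\ref{asm:meaning}--\ref{asm:mon} in which $\E[V(\hat f)]\le V^*_\delta-\varepsilon$.
\end{thm}

\noindent The designer has to learn how each type affects the credibility of a message. A message sent for few types is informative about each of them, but it is rarely sent. A message sent for many types is frequent, but says little about any one of them. Either way, a case carries only $O(\varepsilon^2/n)$ bits.

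\subsection{The Role of Each Assumption}

If any one assumption is removed, complementarity can be attainable and yet out of reach of every experiment of polynomial size.

\begin{thm}[Complementarity that cannot be learned]
\label{thm:exp}
Remove one of Assumptions~\ref{asm:meaning}--\ref{asm:mon}. Let $\beta=1/4$ if it is Assumption~\ref{asm:mon}, and $\beta=1$ otherwise. There is a constant $c_1>0$ such that, for all large $n$, some distribution over environments satisfying the other two assumptions has these properties.
\begin{enumerate}
\item[(i)] Automation has value $3/4$, while $\E[V^*_\delta]\ge0.8$.
\item[(ii)] Every experiment with $N\ge0$ cases has $\E[V(\hat f)]\le3/4+(N+1)\exp(-c_1n^\beta)$.
\end{enumerate}
If Assumption~\ref{asm:mon} is removed, the decision-maker is Bayesian. In the other two cases, she satisfies $D_f(0)\le D_f(\varnothing)\le D_f(1)$ for every rule.
\end{thm}

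\noindent Part (ii) with $N=0$ also bounds the value of the unassisted human. In the construction without monotonicity, compliers and defiers offset each other to all orders in the correlation between the rule and a hidden set of types. Rules that are weakly correlated with this set are practically indistinguishable, so the designer gets no hint of where to search.

\section{Conclusion}

A designer does not need to assume that people respond to all recommendation rules alike. If responses satisfy meaning, betweenness, and monotonicity, then a number of cases that is nearly quadratic in the number of types suffices to approach the robust optimum, without knowledge of the decision-maker's information or preferences. Bayesian rationality alone gives no polynomial guarantee.

Our bounds are tight only in $n$. The powers of $\varepsilon$ and $\delta$ in Theorem~\ref{thm:upper} are large, and we do not claim that they are necessary. We also count cases rather than welfare lost during the experiment, and we assume that decision-makers respond to the rule in place without a period of adjustment.

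\appendix
\begin{center}\Large\textsc{Appendix}\end{center}

\section{Proofs}

We repeatedly use that, for an index $t$ and a level $\ell$, each of the sets $\{t\ge\ell\}$ and $\{t<\ell\}$ is closed under nonzero nonnegative combinations. If $t$ is an index, so are $1-t$, $t\circ T$, and $\phi\circ t$ for nondecreasing $\phi$.

\subsection{Take-Up and Certificates}

\begin{proof}[Proof of Proposition~\ref{prop:within}]
Write $D(a)$ for the response to a message whose likelihood vector is proportional to $a$. For any $a,b$ and small $\lambda>0$, the vectors $\lambda a$, $\lambda b$, and $\Ind-\lambda a-\lambda b$ form a rule. If its messages can be ordered, then $D(a)$ and $D(b)$ are ordered, which is Assumption~\ref{asm:mon}. Conversely, under that assumption the finitely many responses to a rule are pairwise ordered and so form a chain.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
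Fix $c=(r,j)$ and $a,b$. By Assumption~\ref{asm:mon}, we may suppose $D_r(a)\le D_r(b)$ on $\{G=j\}$. Apply Assumption~\ref{asm:between} to the equal mixture of two rules with $f_r=\lambda a$ and $g_r=\lambda b$, for small $\lambda$. This gives $D_r(a)\le D_r(a+b)\le D_r(b)$ on $\{G=j\}$, so $t_c$ is an index. Since outcomes lie in $[0,1]$,
\[
\|W_c(a)-W_c(b)\|_1\le\P(D_r(a)\ne D_r(b),\,G=j)=t_c(b)-t_c(a).
\]
The formula for $V$ holds because $R$ is independent of $(U,Y(0),Y(1))$ given $X$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
High vectors have $t\ge\ell$ and low vectors have $t<\ell$. If a nonzero $a\in C(\ell)$ had $t(a)<\ell$, the left side of its defining equation would have index below $\ell$, while the right side has index at least $\ell$. Hence $t\ge\ell$ on $C(\ell)\setminus\{0\}$. Summing over $\ell\ge s$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
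\emph{Step 1: Reduction to the two pools.} Every $x\notin L$ has $e_x\in C(s-\omega)$, so we are done if $L$ is empty. Every $x\notin H$ has $t(e_x)<s$. Since $t(a)\ge s$, the set $H$ is nonempty.

For a vector $b$, let $b_H$ and $b_L$ be its restrictions to the disjoint sets $H$ and $L$, and let $b^\circ=b_H+b_L$. The remainder $b-b^\circ$ is zero or has index below $s$. Hence
\begin{equation}
\label{eq:restrict}
t(b^\circ)\ge s\quad\text{for all nonzero $b$ with }\|b-a\|_\infty\le\rho.
\end{equation}
Let $\ell_i=s-4i\gamma$ for $i=1,\dots,I$, so that $\ell_I=s-\omega+2\gamma$. Since $a-a^\circ\in C(s-\omega)$, it suffices to show that $a^\circ\in C(\ell_i)$ for some $i$. Suppose not.

In Steps 2--4, fix $\ell=\ell_i$ and put $\ell^+=\ell+2\gamma\le s$. For $x\in H$, the vector $e_x$ is high and has $t(e_x)\ge\ell^+$. For $y\in L$, the vector $e_y$ is low. Every vector of $Q$ that is not high has index below $\ell^+$.

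\emph{Step 2: The path between the pools.} Let $z(\theta)=\Ind_H+\theta\Ind_L$. We claim:
\begin{enumerate}
\item[(a)] If $t(z(\theta))<\ell^+$ and $\theta'\ge\theta$, then $t(z(\theta'))<\ell^+$.
\item[(b)] If $0\le\theta\le\rho$, then $t(z(\theta))\ge\ell^+$.
\item[(c)] If $\theta\ge1/\rho$, then $z(\theta)$ is not a nonnegative combination of high vectors.
\end{enumerate}
Claim (a) holds because $t(\Ind_L)<\ell$. For (b), use
\[
z(\theta)+(a_L-\theta\Ind_L)=a^\circ+(\Ind_H-a_H).
\]
The right side has index at least $\ell^+$, and the second term on the left is zero or has index below $\ell$. If (c) failed, the identity
\[
a^\circ+(\rho\theta\Ind_L-a_L)=\rho z(\theta)+(a_H-\rho\Ind_H)
\]
would give $a^\circ\in C(\ell)$.

\emph{Step 3: Measuring types against pools.} For $x\in H$, let $A_x$ be the largest $\sigma\in\Sigma$ for which $e_x+\sigma\Ind_L$ is high. These high vectors sum to $z(\sum A_x)$, so $\sum A_x<1/\rho$ by (c). Thus $A_x$ has a successor $A'_x$ in $\Sigma$, and $e_x+A'_x\Ind_L$ is not high. Summing these vectors and using (b) gives $\sum A'_x>\rho$.

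For $y\in L$, let $B_y$ be the smallest $\sigma\in\Sigma$ for which $e_y+\sigma\Ind_H$ is high. To see that it exists, take $\sigma\ge1/\rho$. Adding $\Ind_{L\setminus\{y\}}$ to $e_y+\sigma\Ind_H$ gives $\sigma z(1/\sigma)$, so (b) forces $t(e_y+\sigma\Ind_H)\ge\ell^+$. As $e_y$ is low, $B_y$ has a predecessor $B'_y$ in $\Sigma$, and $e_y+B'_y\Ind_H$ is not high. The vectors $e_y+B_y\Ind_H$ sum to a multiple of $z(1/\sum B_y)$, so $\sum B_y>\rho$ by (c).

Consecutive grid points $\sigma<\sigma'$ satisfy $\sigma'-\sigma\le\rho\sigma'/4+\rho^2/(4n)$. Together with $\sum A'_x>\rho$ and $\sum B_y>\rho$, this gives
\begin{equation}
\label{eq:grid}
\sum_{H}(A'_x-A_x)\le\frac\rho2\sum_HA'_x,
\qquad
\sum_{L}(B_y-B'_y)\le\frac\rho2\sum_LB_y.
\end{equation}

\emph{Step 4: Reduction to one dimension.} Put $\alpha=\sum_Ha_xA_x$, $\beta=\sum_La_yB_y$, and $\theta_i=\alpha/\beta$. Since $\alpha<1/\rho$ and $\beta>\rho^2$, we have $\theta_i<\rho^{-3}$. Moreover,
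\begin{equation}
\label{eq:key}
a^\circ+\beta z(\theta_i)=\sum_Ha_x(e_x+A_x\Ind_L)+\sum_La_y(e_y+B_y\Ind_H).
\end{equation}
Let $\sigma_i$ be the largest grid point not exceeding $\theta_i$. If $z(\sigma_i)$ were low, then $z(\theta_i)=z(\sigma_i)+(\theta_i-\sigma_i)\Ind_L$ would be a combination of low vectors, and \eqref{eq:key} would give $a^\circ\in C(\ell)$. Therefore
\begin{equation}
\label{eq:one}
t(z(\sigma_i))\ge\ell_i-2\gamma.
\end{equation}

Next let $b=a-\rho\Ind_H+\rho\Ind_L$, $\alpha'=\sum_Hb_xA'_x$, and $\beta'=\sum_Lb_yB'_y$. By \eqref{eq:grid} and $\sum A'_x\ge\alpha$,
\[
\alpha'\le\alpha-\frac\rho2\sum_HA'_x\le\Bigl(1-\frac\rho2\Bigr)\alpha,
\qquad
\beta'\ge\beta+\Bigl(\rho-(1+\rho)\frac\rho2\Bigr)\sum_LB_y\ge\beta.
\]
The identity \eqref{eq:key}, with $b,A',B'$ in place of $a,A,B$, writes $b^\circ+\beta'z(\alpha'/\beta')$ as a combination of vectors of $Q$ that are not high. Its index is thus below $\ell^+$. By \eqref{eq:restrict}, this forces $t(z(\alpha'/\beta'))<\ell^+$. By (a),
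\begin{equation}
\label{eq:two}
t\bigl(z((1-\rho/2)\theta_i)\bigr)<\ell_i+2\gamma.
\end{equation}
In particular, $\theta_i>\rho$ by (b). Hence $\theta_i$ lies within the geometric part of the grid, and $\sigma_i\ge\theta_i/(1+\rho/4)$.

\emph{Step 5: Comparing levels.} We have $\ell_i-2\gamma=\ell_{i+1}+2\gamma$. Combining \eqref{eq:one} for $i$ with \eqref{eq:two} and (a) for $i+1$ gives $\sigma_i<(1-\rho/2)\theta_{i+1}$. So
\[
\theta_{i+1}>\frac{\theta_i}{(1+\rho/4)(1-\rho/2)}\ge e^{\rho/4}\theta_i .
\]
By the choice of $I$, $\theta_I>\rho\,e^{(I-1)\rho/4}\ge\rho^{-3}$. This contradicts $\theta_I<\rho^{-3}$.
\end{proof}

\subsection{The Upper Bound}

We need two lemmas. The first controls sampling error.

\begin{lem}
\label{lem:est}
Deploy a rule with $f_r(x)\ge1/B$ for all $x$ on $M$ cases, and let $u\in(0,1]$. The weighted averages $\hat t$ and $\hat W$ for a channel $(r,j)$ have means $\P(D_f(r)=1,G=j)$ and $\E[Y(D_f(r))\Ind[G=j]e_X]$, and
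\[
\P(|\hat t-\E\hat t|>u)\le2e^{-Mu^2/(4B)},
\qquad
\P(\|\hat W-\E\hat W\|_1>u)\le2^{n+1}e^{-Mu^2/(4B)}.
\]
\end{lem}

\begin{proof}
The means follow by conditioning on the case. Each summand of $\hat t$ is bounded in absolute value by $B$ and has second moment at most $B$. The same holds for $\langle v,\hat W\rangle$ with $v\in\{\pm1\}^n$. Bernstein's inequality bounds each deviation probability by $2\exp(-Mu^2/(2B+4Bu/3))$. A union bound over $v$ gives the $\ell_1$ statement.
\end{proof}

The second lemma moves any rule away from all jumps in take-up at once. It uses the plank theorem of \citet{ball}: if $\phi_1,\dots,\phi_p$ are linear functionals of norm one on a finite-dimensional real normed space and $\mu_1,\dots,\mu_p\in\R$, then some $h$ with $\|h\|\le1$ satisfies $|\phi_i(h)-\mu_i|\ge1/p$ for all $i$.

\begin{lem}
\label{lem:plank}
For each channel $c$, let $\tau_c$ be an index with values in $[0,1]$. For every $f\in\F$, there are a rule $a$ with $\|Ta-f\|\le\delta$ and all entries above $\rho$, and levels $s_c\in S$, such that for each $c=(r,j)$,
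\[
s_c\le\tau_c(b)\le s_c+\omega\quad\text{whenever }\|b-a_r\|_\infty\le\rho.
\]
\end{lem}

\begin{proof}
Let $f^0_r=(1-\delta/3)f_r+\frac{\delta}{3k}\Ind$. Consider the pairs of a channel $c=(r,j)$ and a level $s\in S$ for which the convex cones $\{\tau_c\ge s\}$ and $\{\tau_c<s\}$ are both nonempty. There are at most $km/\omega$ such pairs. For each, separation gives $v$ with $\|v\|_1=1$ such that $\langle v,\cdot\rangle$ is nonnegative on the first cone and nonpositive on the second.

Equip the space $\{h=(h_r)_r:\sum_rh_r=0\}$ with the maximum norm. Since $k\ge2$, each functional $h\mapsto\langle v,h_r\rangle$ has norm one. The plank theorem gives $h$ with $\|h\|\le1$ such that $a=f^0+\frac{\delta}{6k}h$ satisfies, for all pairs,
\[
|\langle v,a_r\rangle|\ge\frac{\delta}{6k}\cdot\frac{\omega}{km}=2\rho .
\]
(If there are no pairs, take $h=0$.) Then $a$ is a rule with entries at least $\delta/(6k)>\rho$, and $\|Ta-f\|\le\delta/2+\delta/(6k)+\delta/3\le\delta$. On the $\rho$-ball around $a_r$, each corresponding functional $\langle v,\cdot\rangle$ has a constant strict sign. So for every $s\in S$, the ball lies entirely in $\{\tau_c\ge s\}$ or entirely in $\{\tau_c<s\}$. Take $s_c$ to be the largest level of the first kind.
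\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Size.} There are at most $J$ probes. Since $|\Sigma|=O(\rho^{-1}\log(n/\rho))$, we have $J=\tilde O(kmn/(\omega\rho))$. A probe in the first two stages uses $\tilde O(n/(\delta\omega^2\rho^2))$ cases. The third stage uses $\tilde O(kmn^2/(\delta\omega^3))$ cases in total. Altogether this is $\tilde O(kmn^2/(\delta\omega^3\rho^3))$. Substituting for $\omega$ and $\rho$ gives the stated bounds.

\emph{Accuracy of the probes.} We treat the general case, in which the assumptions hold on an event of probability at least $1-\gamma/2$. Insert the indicator of this event in the definitions of $t_c$ and $W_c$. The proof of Proposition~\ref{prop:suff} is unchanged, except that the formula for $V$ now has error at most $\gamma/2$. Let $\tau_c=t_c\circ T$.

Every probe has $f_r(x)\ge\delta/(3n)=1/B$. The estimates $\hat t_c(q)$ and $\hat W_c(q)$ have bias at most $\gamma/2$, the latter in $\ell_1$. Apply Lemma~\ref{lem:est} with $u=\gamma/2$ or $u=\omega/2$, conditionally on the earlier stages. With probability at least $1-\zeta$,
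\[
|\hat t_c(q)-\tau_c(q)|\le\gamma\ \text{ for all }q\in Q_c,
\qquad
\|\hat W_c(q)-W_c(Tq)\|_1\le\omega\ \text{ for all third-stage probes},
\]
in every channel. We work on this event.

\emph{Part (i).} Let $b\in\mathcal K_c(s)$ be nonzero. Proposition~\ref{prop:sound}, applied to $\tau_c$ and $1-\tau_c$, gives $s-\omega\le\tau_c(b)\le s+2\omega$.

We claim that some $q\in Q_c$ has $|\tau_c(q)-s|\le2\omega$. Otherwise, let $\phi$ map $[s-2\omega,s+2\omega]$ to $s-2\omega$ and fix all other numbers. Then $\phi\circ\tau_c$ is an index that agrees with $\tau_c$ on $Q_c$. Proposition~\ref{prop:sound} gives $\phi(\tau_c(b))\ge s-\omega$, whereas $\phi(\tau_c(b))=s-2\omega$.

The vector $q$ selected for $s$ in the third stage therefore has $|\tau_c(q)-s|\le2\omega+2\gamma\le3\omega$. Hence $|\tau_c(q)-\tau_c(b)|\le5\omega$, and Proposition~\ref{prop:suff} yields $\|W_c(Tb)-\hat W_{c,s}\|_1\le6\omega$. Unused messages contribute zero to both the true and the estimated value. The error for a certified rule is thus at most $6km\omega+\gamma/2\le7km\omega\le\varepsilon/2$.

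\emph{Part (ii).} Given $f$, take $a$ and $(s_c)$ from Lemma~\ref{lem:plank}. Apply Proposition~\ref{prop:complete} to $\tau_c$ at level $s_c$, and to $1-\tau_c$ at level $1-s_c-\omega\in S$. This gives $a_r\in\mathcal K_c(s_c)$ in every channel, so $Ta$ is certified.

\emph{Part (iii).} For any $f$, let $g$ be a certified rule within distance $\delta$. By (i) and the choice of $\hat f$, $V(\hat f)\ge V(g)-\varepsilon\ge\inf_{\|g'-f\|\le\delta}V(g')-\varepsilon$. Take the supremum over $f$.
\end{proof}

\subsection{The Lower Bounds}

All constructions share the following structure. The type $X$ is uniform and independent of $U$. Half of the cases are \emph{clear}. In these, the right decision is a fair coin flip contained in $U$. It yields outcome $1$, the other decision yields $0$, and the decision-maker always takes the right one. The other half are \emph{unclear} and have $Y(d)=d$. Automation thus has value $3/4$. We reveal to the designer the kind of each case and both potential outcomes.

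Environments are indexed by a uniformly random $w\in\{\pm1\}^n$, which affects only decisions in unclear cases. In such a case, message $r$ leads to $D=1$ with some probability $p_{w,r}(f)$. Hence
\[
V(f)=\frac{1+v_w(f)}2,\qquad v_w(f)=\sum_r\bar f_r\,p_{w,r}(f).
\]
Let $n_+$ be the number of positive entries of $w$.

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
Let $\lambda=8\varepsilon\le1/4$ and
\[
p_{w,r}(f)=\frac12+\lambda\,\frac{\max\{\langle w,f_r\rangle,0\}}{\|f_r\|_1}.
\]
In unclear cases, let $D_f(r)=\Ind[\xi\le p_{w,r}(f)]$, where $\xi$ is uniform on $[0,1]$ and part of $U$. For $\xi\le1/2$, the decision is always $1$. For $\xi>1/2$, it is the Bayesian decision \eqref{eq:bayes} with gain $\lambda w_x-(\xi-1/2)$ from treating type $x$. All three assumptions hold.

Any rule $g$ within $\delta$ of a rule that sends message $1$ exactly when $w_X=1$ has $\langle w,g_1\rangle\ge n_+-\delta n$. Therefore $\E[V^*_\delta]\ge3/4+0.2\lambda$.

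Let $Z$ be the record of the experiment, including its randomization, and let $P_w$ be its distribution. Let $w^x$ be $w$ with entry $x$ flipped. This flip changes $p_{w,r}(f)$ by at most $2\lambda f_r(x)/\|f_r\|_1$. Bernoulli distributions with means $p,q\in[1/2,3/4]$ have divergence at most $\frac{16}3(p-q)^2$. By the chain rule and $\|f_r\|_2^2\le\|f_r\|_1$,
\[
\sum_x\KL(P_w\|P_{w^x})\le N\sup_f\sum_{r:f_r\neq0}\frac{\|f_r\|_1}{n}\cdot\frac{64\lambda^2}{3}\cdot\frac{\|f_r\|_2^2}{\|f_r\|_1^2}\le\frac{64\lambda^2N}{n}.
\]
Independence of the entries of $w$ and convexity of the divergence bound the mutual information by
\[
\mathcal I(w;Z)\le\sum_x\mathcal I(w_x;Z\mid w_{-x})\le\frac12\,\E\sum_x\KL(P_w\|P_{w^x})\le\frac{32\lambda^2N}{n}.
\]
This is at most $n/200$ if $N\le n^2/(6400\lambda^2)$, which fixes $c_0$.

Let $F(w,f)=\sum_r\max\{\langle w,f_r\rangle,0\}$. It is the maximum of $\langle w,\sum_{r\in A}f_r\rangle$ over the eight sets $A$ of messages. For fixed $f$, it follows that $\E_we^{F/7}\le8e^{n/98}$. The Donsker--Varadhan inequality gives, for $n\ge400$,
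\[
\E F(w,\hat f)\le7\Bigl(\frac n{200}+\log8+\frac n{98}\Bigr)\le0.15\,n .
\]
Since $v_w(f)=1/2+\lambda F(w,f)/n$, we get $\E[V(\hat f)]\le3/4+0.075\lambda$. The average shortfall is at least $\lambda/8=\varepsilon$, so the same holds for some $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\emph{Two sufficient properties.} We construct families such that, for every rule $f$,
\begin{align}
&\langle w,f_1\rangle\ge n/20\ \Longrightarrow\ p_{w,1}(f)\ge0.74,\label{eq:good}\\
&\E_w|p_{w,r}(f)-1/2|\le\pi_n:=\exp(-c_1n^\beta)\quad\text{for all $r$ with }f_r\ne0.\label{eq:hidden}
\end{align}

Property \eqref{eq:good} implies (i). Take a rule with $f_1(x)=1$ if $w_x=1$ and $f_1(x)=3/4$ otherwise. Suppose $n_+\ge0.48n$, which has probability tending to one. Every $g$ within $\delta\le1/30$ of this rule has $\langle w,g_1\rangle\ge n/20$ and $\bar g_1\ge0.83$. Thus $V(g)\ge(1+0.83\cdot0.74)/2>0.807$.

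Property \eqref{eq:hidden} implies (ii). Extend the experiment by applying $\hat f$ to one further unclear case. Couple it with a run in the environment where all treatment probabilities in unclear cases are $1/2$, so that the two runs agree until a decision differs. If they have agreed so far and use rule $f$, the next decision differs with probability at most $\sum_r\bar f_r|p_{w,r}(f)-1/2|$. The rules of the comparison run have a distribution that does not depend on $w$. Averaged over $w$, the runs therefore differ with probability at most $(N+1)\pi_n$. The last case is treated with probability $1/2$ in the comparison run, so $\E[v_w(\hat f)]\le1/2+(N+1)\pi_n$.

Below, let $\chi(a)=\langle w,a\rangle/(\sqrt n\,\|a\|_2)$. Note that $\langle w,f_1\rangle\ge n/20$ implies $\chi(f_1)\ge1/20$.

\emph{Without Assumption~\ref{asm:meaning} or~\ref{asm:between}.} Let $D_f(r)=\Ind[\xi\le p_{w,r}(f)]$ with $\xi$ uniform on $[0,1]$, and let $p_{w,0}=p_{w,\varnothing}=1/2$. Set
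\[
p_{w,1}(f)=\tfrac12+\tfrac14\Ind[\langle w,f_1\rangle\ge n/20]
\qquad\text{or}\qquad
p_{w,1}(f)=\tfrac12+\tfrac14\Ind[\chi(f_1)\ge1/20],
\]
with $\chi(0)=0$. Both families are monotone across and within rules. The first satisfies Assumption~\ref{asm:between}, and the second satisfies Assumption~\ref{asm:meaning}. Both satisfy \eqref{eq:good}. Hoeffding's inequality gives $\P_w(\chi(f_1)\ge1/20)\le e^{-n/800}$, which proves \eqref{eq:hidden}.

\emph{Without Assumption~\ref{asm:mon}.} Let $U$ contain a standard normal vector $\eta\in\R^n$ and an independent pair $(y,\iota)$. Here $y>0$ has density $ye^{-y}$, and $\iota\in\{\pm1\}$ has conditional mean $\sin y$. In unclear cases, the decision-maker is Bayesian with gain
\[
\eta_x+\kappa\,\iota\,y^2\,w_x/\sqrt n
\]
from treating type $x$, for a constant $\kappa\ge1$ chosen below. Assumptions~\ref{asm:meaning} and~\ref{asm:between} hold by \eqref{eq:bayes}. With $\Phi$ the standard normal distribution function,
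\[
p_{w,r}(f)=\frac12+\psi(\kappa\chi(f_r)),
\qquad
\psi(u)=\int_0^\infty\Bigl(\Phi(y^2u)-\frac12\Bigr)\,ye^{-y}\sin y\,dy .
\]
For integers $d\ge0$, we have $\int_0^\infty y^de^{-y}\sin y\,dy=d!\,\operatorname{Im}(1-\mathrm i)^{-d-1}$. This equals $1/2$ for $d=1$ and vanishes for $d\equiv3\pmod4$.

The first fact and dominated convergence give $\psi(u)\to1/4$ as $u\to\infty$. Choose $\kappa$ so that $\psi(u)\ge0.24$ for $u\ge\kappa/20$. Then \eqref{eq:good} holds.

For \eqref{eq:hidden}, fix $j\ge1$. Integrating the Taylor expansion of the normal density shows that $\Phi(u)-1/2$ differs from an odd polynomial of degree $2j-1$ by at most $|u|^{2j+1}/j!$, for all real $u$. By the second fact, each odd power of $y^2u$ integrates to zero against $ye^{-y}\sin y$. Hence
\[
|\psi(u)|\le\frac{(4j+3)!}{j!}\,|u|^{2j+1}\le(4j+3)^{3j+3}\,|u|^{2j+1}.
\]
Even moments of normalized Rademacher sums are at most those of a standard normal. So $\E_w[\chi(a)^{4j+2}]\le((4j+3)/n)^{2j+1}$, and the Cauchy--Schwarz inequality yields
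\[
\E_w|\psi(\kappa\chi(a))|\le(4j+3)^{3/2}\Bigl(\frac{\kappa^2(4j+3)^4}{n}\Bigr)^{j+1/2}.
\]
Take the largest $j$ with $\kappa^2(4j+3)^4\le n/e$. Then $j=\Omega(n^{1/4})$, and the right side is at most $n^{3/8}e^{-j}$. This proves \eqref{eq:hidden} with $\beta=1/4$ for large $n$.
\end{proof}

\end{document}
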